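# A Short Proof of the Regret Bound for Multi-Teacher Policy Advice, with Its Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that alternates between a teacher's policy and the optimistic learner REGAL.C was claimed by Zhan, Bou Ammar and Taylor to have regret $O\big((1-\beta+\rho\beta)HS\sqrt{AT\log(AT/\delta)}\big)$. We derive this bound from two short lemmas and the Azuma–Hoeffding inequality, without using any earlier regret theorem. Read with a universal constant and an unrestricted advice schedule, the claim is false, and we give counterexamples. We therefore prove it with explicit conditions and constants. For the exponentially decaying schedules its authors recommend, and the expected regret they define, it holds for every teacher, every $\rho$ and every horizon.

## 1 Introduction

Reinforcement learning agents often have access to policies learned elsewhere. In policy advice, such a policy acts as a teacher and suggests actions to a student [Torrey and Taylor, 2013]. Zhan et al. [2016] merge several teachers by majority vote and follow the result with probability $\beta_i$ in iteration $i$. The other iterations go to REGAL.C [Bartlett and Tewari, 2009]. Their main result, Theorem 2, multiplies the regret bound of REGAL.C by $1-\beta+\rho\beta$. Here $\beta=\min_i\beta_i$, and $\rho$ compares the teacher's regret with the student's.

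The published argument, the only one we know, has two drawbacks. First, it rests on a good deal of outside work. Its four lemmas use the regret theorem for REGAL.C, an inequality from inside the proof of that theorem, and two counting estimates from the analysis of UCRL2 [Jaksch et al., 2010]. Second, three of its steps are not valid. It applies the REGAL.C theorem to iterations that REGAL.C did not play, it uses Hoeffding's inequality with the sign of the deviation reversed, and it subtracts one upper bound from another.

We address both drawbacks by working with Bellman gaps. Gaps are nonnegative, and an iteration at most doubles each nonzero visit count. So an iteration at most doubles the accumulated gap, up to an additive term, whoever plays it. Our contributions are:

- a self-contained bound on the student's share of the regret,
- a derivation of the published inequality from it, in a few lines for each case, and
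- counterexamples to the unrestricted statement.

To be plain about scope, we do not prove the theorem with one constant for all schedules, because that statement is false. Corollary 1 lists the cases we prove, and Section 7 lists those we leave open.

## 2 Preliminaries

### 2.1 Markov Decision Processes & Regret

Consider a weakly communicating MDP with $S$ states, $A\ge2$ actions, known rewards $R(s,a)\in[0,1]$ and unknown transition laws $P_{s,a}$. Its optimal gain $\lambda^\star$ and bias $h^\star$ satisfy [Puterman, 2005]

$$\lambda^\star+h^\star(s)=\max_a\{R(s,a)+P_{s,a}h^\star\}.\tag{1}$$

Write $\mathrm{sp}(h)=\max h-\min h$, and let $H\ge\max\{1,\mathrm{sp}(h^\star)\}$. A normalization such as $H\ge1$ is needed because the first action alone can cost $1$.

The *realized regret* and the *regret* from a given initial state are

$$\widehat\Delta=\sum_{t=1}^T\big(\lambda^\star-R(s_t,a_t)\big),\qquad \Delta=\mathbb E\,\widehat\Delta .$$

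Zhan et al. define regret as $\Delta$, but their appendix works with $\widehat\Delta$. We treat both. For $\delta\in(0,1)$, put

$$L=\log(2AT/\delta),\qquad B=HS\sqrt{ATL}.$$

Since $1<L\le2\log(AT/\delta)$, the published bound is $O((1-\beta+\rho\beta)B)$.

**Concentration:** We use one inequality [Hoeffding, 1963; Azuma, 1967]. Suppose each of the martingale differences $Y_1,\dots,Y_n$ lies in an interval of length $c$ determined by the past. Then $\Pr(\sum_tY_t>x)\le e^{-2x^2/(nc^2)}$ for $x>0$. In particular,

$$\Pr\Big(\sum_{t=1}^TY_t>B\Big)\le e^{-L}\le\delta/4\qquad\text{if }c\le2H.\tag{2}$$

### 2.2 The Optimistic Planner

Time is divided into iterations. Let $t_i$ be the number of steps before iteration $i$. Let $N_i(s,a)$ and $\widehat P^i_{s,a}$ be the visit counts and empirical transition laws from those steps, with $\widehat P^i_{s,a}=0$ for unvisited pairs. For $i\ge2$, a kernel $P'$ is *plausible* if, for all pairs,

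$$\|P'_{s,a}-\widehat P^i_{s,a}\|_1\le\sqrt{\frac{12S\log(2At_i/\delta)}{\max\{1,N_i(s,a)\}}}.$$

REGAL.C chooses a plausible kernel $P^i$ and a solution $(\lambda_i,h_i)$ of its optimality equation, maximizing $\lambda_i$ subject to $\mathrm{sp}(h_i)\le H$. It returns a deterministic policy $\hat\pi_i$ attaining the maximum in that equation. The policy is arbitrary if $i=1$ or if nothing is feasible.

Fruit et al. [2018] point out that the formulation of REGAL.C needs care. In the form above, the feasible set is compact once $\min h_i=0$, so a maximizer exists whenever the set is nonempty.

We need only the following consequence. If the true kernel is plausible, then

$$\lambda^\star\le\lambda_i=R(s,a)+P^i_{s,a}h_i-h_i(s)\qquad\text{for }a=\hat\pi_i(s).\tag{3}$$

## 3 The Advice Model

The majority vote of the teachers is a deterministic policy $\pi^{\mathfrak T}$, called the grand-teacher. Its construction plays no role in the analysis. Fix a schedule $\beta_1,\beta_2,\ldots\in[0,1]$.

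> **Algorithm 1** [Zhan et al., 2016]. For $i=1,2,\dots$, until $T$ steps have been taken:
>
> 1. Compute $\hat\pi_i$ from all data so far.
> 2. Toss an independent coin $X_i\in\{0,1\}$ with $\Pr(X_i=0)=\beta_i$.
> 3. Follow $\hat\pi_i$ if $X_i=1$, and $\pi^{\mathfrak T}$ if $X_i=0$.
> 4. End the iteration once some pair $(s,a)$ has been played $\max\{1,N_i(s,a)\}$ times within it.

The original pseudocode leaves the iteration lengths and the meaning of the mixture open. We take both from the original proof, which uses one coin per iteration and the counting estimates for the doubling rule in line 4.

Let $m$ be the number of iterations and $\Delta_i$ the realized regret of iteration $i$, with $\Delta_i=0$ for $i>m$. The hypothesis that the teacher's regret is at most $\rho$ times that of REGAL.C has three possible readings.

**Definition 1.** A number $\rho\ge0$ is

- a *stand-alone ratio* if the regret of the teacher running alone is at most $\rho$ times that of REGAL.C running alone;
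- an *iteration ratio* if $d_i^{\mathfrak T}\le\rho\,d_i^{\mathfrak S}+H$ almost surely in every iteration, where $d_i^{\mathfrak T}$ and $d_i^{\mathfrak S}$ are the expectations of $\Delta_i$ given the past and given $X_i=0$ or $X_i=1$, respectively;
- a *run ratio* if $\sum_i(1-X_i)\Delta_i\le\rho\sum_iX_i\Delta_i$ in the run at hand.

The first is Definition 2 of Zhan et al. The second is the iteration-by-iteration comparison used in their proof, weakened by taking expectations and allowing a slack of $H$. The third compares the regrets that the two parties actually incur.

## 4 Theoretical Guarantees

Write $\beta=\min_{i\le m}\beta_i$, $\ \bar\beta=\sup_i\beta_i$ and $\sigma=\sum_i\beta_i$.

**Theorem 1.** *Run Algorithm 1 for $T$ steps from any state.*

**(a)** *For every teacher, $\Delta\le21e^{\sigma}B$. If $\sum_{i>\log_4T}\beta_i\le\delta/4$, then $\widehat\Delta\le22B$ with probability at least $1-\delta$.*

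**(b)** *If $\rho$ is an iteration ratio and $\bar\beta<1$, then*
$$\Delta\le\frac{27}{1-\bar\beta}\,(1-\bar\beta+\rho\bar\beta)\,B.$$

**(c)** *With probability at least $1-\delta$, we have $\widehat\Delta\le24(1+\rho)B$ for every run ratio $\rho$.*

**(d)** *If the teacher is optimal, meaning that it attains the maximum in (1) at every state, then $\Delta\le21B$, and $\widehat\Delta\le22B$ with probability at least $1-\delta$.*

*Proof outline.* Optimism bounds the gaps in the student's iterations by $19B$, however the coins fall. Each teacher iteration at most doubles the running total, which costs a factor $\prod_i(1+\beta_i)\le e^\sigma$ on average. Alternatively, a ratio charges the teacher's regret to the student. Appendix A gives the full proof.

**Corollary 1 (the published bound).** *Let $\bar\beta<1$. In each case below, the stated regret is at most*

$$c\,(1-\beta+\rho\beta)\,HS\sqrt{AT\log(2AT/\delta)}.$$

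*Bounds on $\widehat\Delta$ hold with probability at least $1-\delta$.*

| Schedule | Teacher and $\rho$ | Regret | $c$ |
|---|---|---|---|
| $\sigma<\infty$ | any teacher, any $\rho$ | $\Delta$ | $21e^\sigma/(1-\bar\beta)$ |
| $\sum_{i>\log_4T}\beta_i\le\delta/4$ | any teacher, any $\rho$ | $\widehat\Delta$ | $22/(1-\bar\beta)$ |
| any | iteration ratio $\rho\le1$ | $\Delta$ | $27/(1-\bar\beta)$ |
| $\beta>0$ | any iteration ratio | $\Delta$ | $27\bar\beta/(\beta(1-\bar\beta))$ |
| $\beta>0$ | any run ratio | $\widehat\Delta$ | $24/\min\{\beta,1-\beta\}$ |
| any | optimal teacher, $\rho=0$ | both | $22/(1-\beta)$ |

**Remark 1.** Zhan et al. recommend exponential decay, and their experiments use $\beta_i=2^{-i}$. Every summable schedule falls under the first row, and under the second once $T$ is large. For $\beta_i=2^{-i}$, the published bound holds for $\Delta$ with $c=115$ at every horizon. It holds for $\widehat\Delta$ with $c=44$ when $T\ge64/\delta^2$. Neither statement depends on how $\rho$ is defined.

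## 5 Negative Results

We next show that the qualifications in Corollary 1 cannot simply be removed.

**Proposition 1.** *In each setting below, there are instances in which the regret divided by $(1-\beta+\rho\beta)B$ tends to infinity with $T$.*

1. *The teacher is optimal, $\rho=0$ in all three senses, and $\beta_i\equiv1-T^{-3/4}$.*
2. *$\beta_1=0$, $\beta_i=2/3$ for $i\ge2$, and $\rho$ is a ratio in all three senses.*
3. *$\beta_i\equiv2/3$, and $\rho=0$ is a stand-alone ratio.*
4. *$\beta_i=4^{-i}$ or $\beta_i\equiv T^{-2}$, $\rho$ is an iteration ratio, and $\delta=e^{-\Theta(\log^2T)}$.*

*In all four settings this holds for $\widehat\Delta$ on an event of probability greater than $\delta$. In settings 1–3 we take $\delta=1/10$, and it holds for $\Delta$ as well.*

Appendix B gives the proof. Settings 1 and 2 show that the constant must depend on the schedule. In particular, an optimal teacher does not always reduce the bound by the factor $1-\beta$. Setting 3 shows that a stand-alone ratio is not enough when advice does not decay. Setting 4 shows that neither the first nor the fourth row of the table extends to $\widehat\Delta$ at all confidence levels.

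## 6 Related Work on Advice and Optimism

The closest work is Zhan et al. [2016]. The algorithm, the regret ratio and the split by the coins $X_i$ are theirs. Azar et al. [2013] bound regret against the best of a given set of policies. Mixing with a decaying probability comes from DAgger [Ross et al., 2011], whose analysis also separates the early iterations from the tail of the schedule.

Lemma 1 follows the optimism argument of Jaksch et al. [2010] and Bartlett and Tewari [2009]; see Lattimore and Szepesvári [2020, Ch. 38] for a textbook account. Its union bound over subsets of states is that of Weissman et al. [2003]. We shorten the argument in two small ways. One sum controls both the confidence widths and the number of iterations, and one expectation handles confidence failures for both kinds of regret.

Writing regret as a sum of Bellman gaps is standard [Burnetas and Katehakis, 1997]. Boone and Gaujal [2025] use it to study the growing periods of suboptimal play caused by the doubling rule. We have not seen that rule used to limit the harm done by an arbitrary teacher, as in Lemma 2.

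## 7 Conclusion and Future Work

The regret bound for policy advice follows from one optimism inequality and the doubling rule. With summable advice probabilities, it needs no assumption on the teacher's quality. Its constant cannot be made independent of the schedule.

Two questions about iteration ratios remain open here. Does the published form hold for $\widehat\Delta$, uniformly in $\delta$, when the schedule stays away from $0$ and $1$? Does it hold for large $\rho$, with a constant independent of $T$ and the MDP, under slowly decaying schedules such as $\beta_i=1/(i+1)$?

## A Proofs of Theorem 1 and Corollary 1

The *gap* of a pair is

$$g(s,a)=\lambda^\star+h^\star(s)-R(s,a)-P_{s,a}h^\star.$$

It lies in $[0,2H]$, by (1) and $H\ge1$. Let $G_i$ be the sum of the gaps played in iteration $i$, with $G_i=0$ for $i>m$. Let $U=\sum_iX_iG_i$ be the student's share. With the martingale differences $\xi_t=P_{s_t,a_t}h^\star-h^\star(s_{t+1})$,

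$$\lambda^\star-R(s_t,a_t)=g(s_t,a_t)+\xi_t+\big[h^\star(s_{t+1})-h^\star(s_t)\big].\tag{4}$$

Over any interval of steps, the brackets sum to at most $H$.

**Lemma 1.** *Always $Hm\le4B$. Conditionally on any values of all the coins, $\mathbb EU\le19B$ and $\Pr(U>19B)\le\delta/2$.*

*Proof.* Toss the coins in advance and fix them.

*Counting.* For a step $t$ of iteration $i$, put $n_t=\max\{1,N_i(s_t,a_t)\}$. If this step is the $j$-th visit to its pair, the stopping rule gives $j\le2n_t$. Using $\sum_{j\le N}j^{-1/2}\le2\sqrt N$ for each pair and then Cauchy–Schwarz,

$$W:=\sum_{t=1}^T n_t^{-1/2}\le\sqrt{8SAT}.$$

Every iteration before the last contains, for some $n$, at least $n$ steps with $n_t=n$. It therefore contributes at least $1$ to $W$. Hence $m\le W+1$, and $Hm\le4B$.

*Confidence.* Call an iteration $i\ge2$ *bad* if the true kernel is not plausible. Let $F$ be the number of steps in bad iterations. Regard the successive outcomes of each pair as an i.i.d. sequence drawn in advance.

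The $\ell_1$ distance between two laws is twice their largest difference on a set of states. Apply Hoeffding's inequality to each of the $2^S$ sets. The first $n$ outcomes of a given pair then violate the radius for time $t$ with probability at most $2^S(\delta/(2At))^{6S}$. Unvisited pairs never violate it. An iteration that starts after $t$ steps lasts at most $t+S\le2St$ steps. Summing over $t$, over pairs and over $n\le t$,

$$\mathbb EF\le\sum_{t\ge1}2St\cdot SAt\cdot2^S\Big(\frac{\delta}{2At}\Big)^{6S}\le\frac{2S^2\delta}{2^{5S}}\sum_{t\ge1}t^{-4}\le\frac\delta4 .$$

*Optimism.* In a student iteration $i\ge2$ that is not bad, put $u_i=h_i-h^\star$. By (3), each pair played in it satisfies

$$g(s,a)\le P_{s,a}u_i-u_i(s)+(P^i_{s,a}-P_{s,a})h_i .$$

Both kernels are plausible, so at step $t$ the last term is at most

$$\tfrac12\|P^i_{s,a}-P_{s,a}\|_1\,\mathrm{sp}(h_i)\le H\sqrt{12SL/n_t}.$$

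In all other iterations put $u_i=0$. Since $g\le2H$, and the first iteration is a single step with $n_1=1$, every step $t$ of every iteration $i$ satisfies

$$X_i\,g(s_t,a_t)\le P_{s_t,a_t}u_i-u_i(s_t)+H\sqrt{12SL/n_t}+2H\,\mathbf 1\{i\text{ is bad}\}.$$

The vector $u_i$ is determined when iteration $i$ starts, and $\mathrm{sp}(u_i)\le2H$. So $M=\sum_t\big(P_{s_t,a_t}u_i-u_i(s_{t+1})\big)$, with $i$ the iteration containing $t$, has mean zero and satisfies (2). Summing over $t$ and telescoping within each iteration,

$$U\le M+2Hm+H\sqrt{12SL}\,W+2HF\le M+18B+2HF.$$

Taking expectations gives $\mathbb EU\le19B$. Moreover, $M\le B$ and $F=0$ outside an event of probability at most $\delta/2$. ∎

**Lemma 2.** *Let $\Phi_i=2HS+G_1+\dots+G_i$. Then $\Phi_i\le2\Phi_{i-1}$, whoever plays iteration $i$.*

*Proof.* Let $\pi$ be the policy followed. By the stopping rule and $0\le g\le2H$,

$$G_i\le\sum_s\big(N_i(s,\pi(s))+1\big)\,g(s,\pi(s))\le G_1+\dots+G_{i-1}+2HS=\Phi_{i-1}.\qquad∎$$

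**Proof of Theorem 1.** By (4), $\widehat\Delta\le\Phi_m+\sum_t\xi_t$. Also $\Phi_0\le\sqrt T\,\Phi_0\le2B$.

**(a)** Let $J$ be the number of zeros among $X_1,\dots,X_T$. A student iteration adds $G_i$ to $\Phi$, and a teacher iteration at most doubles $\Phi$. Thus

$$\Phi_m\le2^J(\Phi_0+U).$$

Condition on the coins and apply Lemma 1:

$$\Delta\le21B\,\mathbb E\,2^J=21B\prod_{i\le T}(1+\beta_i)\le21e^\sigma B.$$

Under the tail condition, with probability at least $1-\delta/4$ the teacher plays no iteration $i>\log_4T$. On that event, Lemma 2 applied to the earlier iterations gives $\Phi_m\le\sqrt T\,\Phi_0+U\le2B+U$. By Lemma 1 and (2), $\widehat\Delta\le2B+19B+B$ with probability at least $1-\delta$.

**(b)** Put $w_i=1+\rho\beta_i/(1-\beta_i)$ and $w=1+\rho\bar\beta/(1-\bar\beta)$, so that $1\le w_i\le w$. Let $\mathbb E_i$ denote expectation given the history before coin $i$ is tossed. That history determines whether $i\le m$. If $i\le m$, then

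$$\mathbb E_i\Delta_i=(1-\beta_i)d_i^{\mathfrak S}+\beta_id_i^{\mathfrak T}\le w_i\,\mathbb E_i[X_i\Delta_i]+H\le w\big(\mathbb E_i[X_iG_i]+2H\big).$$

The last step uses (4) and $G_i\ge0$. Summing over $i$ gives $\Delta\le w(\mathbb EU+2H\,\mathbb Em)\le27wB$.

**(c)** Sum (4) over the student's iterations. Apply Lemma 1, and apply (2) to the $\xi_t$ of those iterations, with the others replaced by zero. With probability at least $1-\delta$,

$$\sum_iX_i\Delta_i\le U+B+Hm\le24B.$$

For a run ratio, $\widehat\Delta\le(1+\rho)\sum_iX_i\Delta_i$.

**(d)** The teacher's gaps vanish, so $\Phi_m\le2B+U$. Apply Lemma 1 and (2). ∎

**Proof of Corollary 1.** Let $\varphi=1-\beta+\rho\beta$. Rows 1, 2 and 6 follow from (a), (d) and $\varphi\ge1-\beta\ge1-\bar\beta$. Rows 3 and 4 follow from (b), because $1-\bar\beta+\rho\bar\beta$ is at most $\varphi$ when $\rho\le1$, and at most $(\bar\beta/\beta)\varphi$ when $\beta>0$. Row 5 follows from (c) and $\varphi\ge\min\{\beta,1-\beta\}(1+\rho)$. ∎

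## B Proof of Proposition 1

All examples have two actions, $a$ and $b$, and horizon $T=2^k$.

**Setting 1.** The states are a hub, where the run starts, $T$ leaves, and a transient state $z$.

- At the hub, $a$ pays $1/2$ and moves to a uniformly random leaf, while $b$ pays $0$ and stays.
- At a leaf, both actions pay $1/2$ and move to the hub.
- At $z$, both actions pay $1$ and move to the hub.

Then $\lambda^\star=1/2$ and $\mathrm{sp}(h^\star)=1/2$. Take $H=2$. The teacher always plays $a$. It is optimal and has zero regret at every step of the run, so $\rho=0$ in all three senses.

Since $S>T$, every kernel is plausible throughout. Consider the kernel that redirects $(\text{hub},b)$ and $(z,a)$ to $z$. Its gain is $1$, the largest possible. Its bias is $0$ at $z$, $-1$ at the hub and $-3/2$ at the leaves. REGAL.C may therefore choose it in every iteration, and its policy then plays $b$ at the hub. Let ties be broken this way, and let $\hat\pi_1$ also play $b$.

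Put $\varepsilon=1-\beta=T^{-3/4}$. All reward comes from excursions out of the hub, and each earns at most $1$. Given the past, an excursion that starts by step $T-2$ reaches a new leaf with probability at least $1/2$. The action at that leaf ends the iteration. With probability $\varepsilon$, the student then starts the next iteration at the hub.

Each completed student iteration starting at the hub doubles the count of $(\text{hub},b)$, or raises it from $0$ to $1$. So at most $k+2$ student iterations start there. The expected number of excursions is therefore at most $1+2(k+2)/\varepsilon=o(T)$.

Hence $\Delta=T/2-o(T)$. By Markov's inequality, $\widehat\Delta\ge T/4$ with probability tending to $1$. But $(1-\beta)B=O(T^{3/4}\sqrt{\log T})$.

**A two-state MDP.** The remaining settings use a start state $x$ and an absorbing state $z$, where both actions pay $1$. At $x$, action $a$ pays $1-1/T$ and action $b$ pays $0$. Either action moves to $z$ with probability $1/T$ and otherwise stays. Here $\lambda^\star=1$, $h^\star(x)=-1$ and $h^\star(z)=0$. Take $H=1$, and let the teacher always play $b$.

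Every step at $x$ has regret between $1/T$ and $1$, and every step at $z$ has none. So $\rho=T^2$ is both a stand-alone ratio and an iteration ratio. It is also a run ratio if the student plays first.

Let $E$ be the event that all $T$ steps are taken at $x$. It is independent of the coins, and $\Pr(E)\ge1/e$. On $E$, each iteration uses a single action. An action used in $j\ge1$ iterations has been played at most $2^{j-1}$ times, with equality if those iterations are complete. Hence $m\le2k+3$.

**Setting 2.** With probability tending to $1$, the student wins fewer than $0.9k$ of the first $2k+3$ coins. If $E$ also occurs, $a$ is played at most $T^{0.9}$ times, so $\widehat\Delta\ge T-T^{0.9}$. Since $\widehat\Delta\ge0$ always, $\Delta=\Omega(T)$. But $\beta=0$, so $(1-\beta+\rho\beta)B=B=O(\sqrt{T\log T})$.

**Setting 3.** Add a new start state, where both actions pay $1$, action $b$ leads to $z$, and action $a$ leads to $x$. The teacher alone has zero regret, so $\rho=0$ is a stand-alone ratio. Let $\hat\pi_1$ play $a$. With probability $1/3$ the run enters $x$, and the argument of setting 2 applies to the remaining steps. Thus $\widehat\Delta\ge T-o(T)$ with probability at least $1/(3e)-o(1)>1/10$, while $B=O(\sqrt{T\log T})$.

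**Setting 4.** Return to the two-state MDP, with $\rho=T^2$ and $k\ge2$. Under either schedule, the teacher wins the first $k+1$ coins with probability at least $T^{-2(k+1)}$. If $E$ also occurs, then $m=k+1$, $\widehat\Delta=T$ and $\rho\beta\le1$. This event has probability greater than $\delta:=T^{-2(k+1)}/3$. On it, $(1-\beta+\rho\beta)B\le2B=O(\sqrt T\log T)$. ∎
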